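# Attenuation and Rectification of Fast Input Noise in Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a contracting system filters out rapidly fluctuating noise in its input. We assume that the vector field is contracting in the state with rate $c$, in an arbitrary norm on $\mathbb R^n$ with $n\ge2$, and is $\ell$-Lipschitz in the input. The input has amplitude $s$ and forgets its past at rate $\lambda\ge c$, as Ornstein–Uhlenbeck and Jacobi diffusion processes do. We show that, up to universal constants, the worst root-mean-square deviation from the averaged system is $\ell s/(\lambda\rho^{-1}(c/\lambda))$, where $\rho$ is the modulus of smoothness of the norm. Hence fast noise is attenuated uniformly over all such systems if and only if the norm is differentiable away from the origin. In any other norm, a stiff system can rectify the noise into a constant shift of its equilibrium. For stationary inputs, we determine exactly which shifts occur as $\lambda\to\infty$. Finally, for additive Ornstein–Uhlenbeck noise, we obtain matching bounds when the Lipschitz constant in the state is also prescribed.

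## 1 Introduction

A system attenuates noise if it responds less to a fast random disturbance than to a slow one of the same size. This property matters whenever a system must track an equilibrium whose parameter is measured with error. Kawano, Betteti, Davydov and Bullo [1] recently bounded the tracking error of systems that contract in a weighted $\ell_2$-norm, with inputs given by Ornstein–Uhlenbeck (OU) or Jacobi diffusion (JD) processes. In both models, the mean-reversion rate $\lambda$ of the input is set equal to the contraction rate $c$. Input noise of amplitude $s$ then contributes an error of order $\ell s/c$, as a constant disturbance would.

Here we separate the two rates. The scalar filter $\dot x=-cx+\ell u$ reduces the error by a factor of order $\sqrt{c/\lambda}$ when $\lambda\gg c$. Does contraction alone guarantee such a reduction? Deterministic equilibrium tracking [2] and the Wasserstein estimate of [1, Section 5] have the same form in every norm, so one might expect a norm-independent answer. Instead, the answer is determined by the smoothness of the unit sphere.

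*Literature review:* We refer to [3] for contraction theory. Mean-square and concentration bounds under Brownian noise are given in [4, 5] for quadratic metrics, and contraction in general norms under common noise is studied in [6]. Fast random inputs are the subject of the averaging principle [7, Chapter 7], which has quantitative and uniform-in-time versions [8, 9]. The constants in these results depend on the regularity of the vector field in the state. They therefore do not control systems whose internal modes are as fast as the noise. In Hilbert space, bounds free of Lipschitz constants are known for the stochastic proximal point method with independent samples [10].

The closest results for general norms concern stochastic approximation. Chen, Maguluri, Shakkottai and Shanmugam [11] treat Lipschitz operators whose mean is a $\beta$-contraction, under Markovian noise and for sufficiently small stepsizes. Their mean-square bound contains the factor $(1-\beta)^{-1}$ in $\ell_2$ and $(1-\beta)^{-2}$ in $\ell_\infty$. For a fixed nonsmooth operator, the bias can have the order of the square root of the stepsize [12, 13]. The underlying mechanism is the overestimation of a noisy maximum [14], and our extremal systems adapt it to an arbitrary norm. Smoothness of the norm also enters the qualitative theory of forced accretive equations [15]. We are not aware of earlier averaging bounds that are uniform over contracting systems and sharp in every norm, or of an earlier description of the limiting shifts.

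*Contributions:* In Section 3, we show that the worst-case error is of order
$$
\frac{\ell s}{c}\,\mathcal A\Big(\frac c\lambda\Big),\qquad \mathcal A(\varepsilon):=\frac{\varepsilon}{\rho^{-1}(\varepsilon)},
$$
for every norm in dimension $n\ge2$ and every $\lambda\ge c$. The upper bound holds at all times, does not depend on the dimension, and needs no Lipschitz constant in the state. The lower bound needs only one additive OU or JD input. For $\varepsilon\le1$, the attenuation factor is as follows.

| Norm | $\mathcal A(\varepsilon)$ |
|---|---|
| weighted $\ell_2$ | $\sqrt{\varepsilon/(2+\varepsilon)}$ |
| $\ell_p$, $2\le p<\infty$ | of order $\min\{\sqrt{p\varepsilon},1\}$ |
| $\ell_p$, $1<p\le2$ | of order $\varepsilon^{1-1/p}$ |
| $\ell_1$, $\ell_\infty$ | $1$ |

Section 4 applies this result to equilibrium tracking. In the weighted $\ell_2$ setting of [1], the input-noise term gains the factor $\sqrt{c/\lambda}$, provided the error is measured from the averaged equilibrium.

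Section 5 gives an exact result for stationary inputs. As $\lambda\to\infty$, the steady state becomes deterministic in every norm, but it need not approach the averaged equilibrium if the system is allowed to stiffen. We express the set of possible limits through the faces of the dual unit ball.

Finally, Section 6 treats additive OU noise and vector fields that are $L$-Lipschitz in the state. Up to universal constants, the worst case depends on $L$ only through $\min\{L,\lambda\}$.

*Paper organization:* Section 2 contains the assumptions and tools. Sections 3–6 present the results, and Section 7 concludes. The longer proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$ and $\|\cdot\|$ is a norm on $\mathbb R^n$. Its dual norm for the pairing $\langle j,x\rangle=j^\top x$ is $\|\cdot\|_*$. The subdifferential and the directional derivative of the norm are
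$$
\partial\|x\|=\{j:\|j\|_*\le1,\ \langle j,x\rangle=\|x\|\},
$$
$$
N(x;h)=\inf_{r>0}\frac{\|x+rh\|-\|x\|}{r}=\max_{j\in\partial\|x\|}\langle j,h\rangle .
$$
We fix a Borel selection $j(x)\in\partial\|x\|$ and put $J(x)=\|x\|\,j(x)$. Inputs take values in a convex set $\mathcal U\subset\mathbb R^m$ and are measured in a norm $\|\cdot\|_{\mathcal U}$. For a random vector, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, with the state, dual or input norm as appropriate.

### 2.2 Contracting Systems and Equilibrium Tracking

Consider the system
$$
\dot x_t=F(x_t,u_t). \tag{1}
$$

**Assumption 1 (Contraction and Lipschitz input).** The map $F:\mathbb R^n\times\mathcal U\to\mathbb R^n$ is continuous, and there are $c,\ell>0$ such that, for all $x,y,u,u'$:

- **A1.** Contraction in $x$: $\ N\big(x-y;F(x,u)-F(y,u)\big)\le-c\|x-y\|$.
- **A2.** Lipschitz in $u$: $\ \|F(x,u)-F(x,u')\|\le\ell\|u-u'\|_{\mathcal U}$.

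For $C^1$ vector fields, A1 says that the logarithmic norm of $D_xF$ is at most $-c$. Under Assumption 1, each continuous input and initial state give a unique solution for $t\ge0$. Each constant input $\theta$ gives a unique equilibrium $x^\star(\theta)$, and $x^\star$ is $\ell/c$-Lipschitz.

**Proposition 2 (Incremental input-to-state stability and tracking [2, 3]).** Under Assumption 1, solutions with continuous inputs $u,u'$ satisfy
$$
\|x_t-x'_t\|\le e^{-ct}\|x_0-x_0'\|+\ell\int_0^te^{-c(t-r)}\|u_r-u'_r\|_{\mathcal U}\,dr. \tag{2}
$$
If $u_t=\theta(t)$ and $\sup_t\|\dot\theta(t)\|_{\mathcal U}\le\nu$, then $\limsup_{t\to\infty}\|x_t-x^\star(\theta(t))\|\le\ell\nu/c^2$.

The second statement follows from (2) by taking $u'$ constant and equal to $\theta(t)$.

### 2.3 Modulus of Smoothness

The modulus of smoothness is
$$
\rho(\tau)=\max_{\|v\|=\|b\|=1}\frac{\|v+\tau b\|+\|v-\tau b\|}{2}-1,\qquad\tau\ge0 .
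$$
It is convex and satisfies $\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau$; see [16]. Hence $\rho$ is an increasing bijection of $[0,\infty)$, and
$$
\tau^2\le3\rho(\tau)\quad\text{whenever }\rho(\tau)\le1. \tag{3}
$$
The function $\mathcal A(\varepsilon)=\varepsilon/\rho^{-1}(\varepsilon)$ is nondecreasing, with $\mathcal A(2\varepsilon)\le2\mathcal A(\varepsilon)$ and $\mathcal A(1)\ge1/\sqrt3$. In finite dimension, $\mathcal A(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if the norm is differentiable away from the origin.

The table in Section 1 follows from the classical formulas for $\ell_p$. They are $\rho(\tau)=(1+\tau^p)^{1/p}-1$ for $p\le2$, and $\rho(\tau)=\big(\tfrac12|1+\tau|^p+\tfrac12|1-\tau|^p\big)^{1/p}-1$ for $p\ge2$.

Estimates of the following type are classical [17]. We need a version that also covers nonsmooth norms.

**Lemma 3 (Oscillation of the duality map).** If $\tau>0$ and $\rho(\tau)\le1$, then for all $x,x'$,
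$$
\|J(x)-J(x')\|_*\le\frac{\rho(\tau)}{\tau}\Big(4\|x\|+\frac{19}{\tau}\|x-x'\|\Big).
$$

*Proof.* See Appendix A. ∎

### 2.4 Stochastic Inputs

We measure the memory of an input by resampling, following Wu [18]. Define $\varphi(r)=0$ for $r\le-1$, $\varphi(r)=1$ for $-1<r\le0$, and $\varphi(r)=e^{-r}$ for $r>0$. Then
$$
\int_{\mathbb R}\varphi=2,\qquad \sum_{k\in\mathbb Z}\varphi(r-k)\le1+\frac1{1-e^{-1}}<2.6. \tag{4}
$$
Let $\omega_0,\omega_1,\dots$ be independent random elements. If $Y$ is a function of them, $Y^k$ denotes the same function with $\omega_k$ replaced by an independent copy.

**Definition 4 (Amplitude and rate).** Let $(u_t)_{t\ge0}$ be a square integrable $\mathcal U$-valued process that is continuous both pathwise and in $L^2$. It has *amplitude $s$ and rate $\lambda$* if each $u_t$ is a measurable function of the $\omega_k$ with $k<\lambda t+1$, and
$$
\|u_t-u_t^k\|_{L^2}\le s\,\varphi(\lambda t-k)\qquad\text{for all }t\ge0,\ k\ge0.
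$$

The next lemma is the standard martingale argument for the Efron–Stein inequality [19].

**Lemma 5 (Resampling).** Let $Y$ and $Z$ be square integrable functions of finitely many $\omega_k$, with $Y$ measured in $\|\cdot\|$ and $Z$ in $\|\cdot\|_*$. Then
$$
\|Y-\mathbb EY\|_{L^2}\le\sum_k\|Y-Y^k\|_{L^2},\qquad
\mathbb E\langle Z,Y-\mathbb EY\rangle\le\sum_k\|Z-Z^k\|_{L^2}\|Y-Y^k\|_{L^2}.
$$

*Proof.* The martingale differences of $Y$ are $D_kY=\mathbb E[Y-Y^k\mid\omega_0,\dots,\omega_k]$. We have $Y-\mathbb EY=\sum_kD_kY$, and orthogonality gives $\mathbb E\langle Z,Y-\mathbb EY\rangle=\sum_k\mathbb E\langle D_kZ,D_kY\rangle$. The triangle, Cauchy–Schwarz and conditional Jensen inequalities finish the proof. ∎

If $u$ is stationary, we extend it to $t\in\mathbb R$. The solutions of (1) started from $0$ at time $-T$ are bounded in $L^2$ by $\|F(0,u_0)\|_{L^2}/c$. By (2), they converge in $L^2$ to a stationary solution as $T\to\infty$. Its value $X$ at time $0$ is the *steady state*. Mean-square bounds for $x_t$ as $t\to\infty$ pass to $X$.

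### 2.5 Ornstein–Uhlenbeck Process

Let $\mathcal U=\mathbb R^m$, let $\theta$ be continuous, and let
$$
u_t=\theta(t)+\xi_t,\qquad d\xi_t=-\lambda\xi_t\,dt+\Gamma\,dB_t, \tag{5}
$$
where $\Gamma$ is a constant matrix and $\xi$ is stationary. Take $\omega_0=\xi_0$, and let $\omega_k$ consist of the Brownian increments on $[(k-1)/\lambda,k/\lambda]$. After time $k/\lambda$, the difference $\xi_t-\xi_t^k$ decays exactly at rate $\lambda$. Thus $u$ has amplitude $2\|\xi_0\|_{L^2}$ and rate $\lambda$.

### 2.6 Jacobi Diffusion Process

Let $\mathcal U=\prod_i[0,a_i]$ with the $\ell_2$-norm, let $\theta$ be continuous with values in the interior of $\mathcal U$, and let
$$
du_t=-\lambda(u_t-\theta(t))\,dt+\sqrt{\lambda}\,\gamma\operatorname{diag}\big(u_t\odot(a-u_t)\big)^{1/2}dB_t, \tag{6}
$$
where $\gamma>0$ and $\odot$ is the entrywise product. By the Yamada–Watanabe theorem [20, Sections 5.2–5.3], there is a unique strong solution, and it stays in $\mathcal U$. For constant $\theta$, the stationary law is a product of scaled beta laws that does not depend on $\lambda$.

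**Proposition 6 (Memory of the JD process).** Suppose that $u_0$ is deterministic, or that $\theta$ is constant and $u$ is stationary. Then (6) has amplitude $\gamma\|a\|_2$ and rate $\lambda/2$.

*Proof.* See Appendix B. ∎

## 3 Attenuation of Input Noise

We compare (1) with the deterministic *averaged system*
$$
\dot y(t)=\bar F(y(t),t),\qquad \bar F(x,t):=\mathbb E F(x,u_t). \tag{7}
$$
The field $\bar F$ is continuous, and it satisfies A1 because $N(x;\cdot)$ is convex.

**Theorem 7 (Noise attenuation in an arbitrary norm).** Let $F$ satisfy Assumption 1, and let $u$ have amplitude $s$ and rate $\lambda>0$. Then, for every $t\ge0$:

1. For any square integrable $x_0$ and any solution $y$ of (7),
$$
\|x_t-y(t)\|_{L^2}\le e^{-ct}\|x_0-y(0)\|_{L^2}+17\,\frac{\ell s}{c}\,\mathcal A\Big(\frac c\lambda\Big). \tag{8}
$$
2. For deterministic $x_0$,
$$
\mathbb E\|x_t-\mathbb Ex_t\|^2\le\frac{6n\,\ell^2s^2}{c\lambda}. \tag{9}
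$$

*Proof.* Suppose that $x_0$ is deterministic. By (2) and Minkowski's inequality,
$$
\|x_t-x_t^k\|_{L^2}\le\ell s\int_0^te^{-c(t-r)}\varphi(\lambda r-k)\,dr .
$$
Together with (4), this yields
$$
\|x_t-x_t^k\|_{L^2}\le\frac{2\ell s}{\lambda},\qquad\sum_k\|x_t-x_t^k\|_{L^2}\le\frac{2.6\,\ell s}{c}. \tag{10}
$$

(Proof of item 1) By (2), it suffices to treat $x_0=y(0)$. Put
$$
d_t=x_t-y(t),\qquad\eta_t=F(y(t),u_t)-\bar F(y(t),t).
$$
Then $\mathbb E\eta_t=0$ and $\|\eta_t-\eta_t^k\|_{L^2}\le\ell s\,\varphi(\lambda t-k)$. Lemma 5 gives $\|\eta_t\|_{L^2}\le2.6\,\ell s$.

The function $r\mapsto\|d_r\|-\langle j(d_t),d_r\rangle$ has a minimum at $r=t$. So, wherever the locally Lipschitz function $\|d_t\|$ is differentiable, its derivative is $\langle j(d_t),\dot d_t\rangle$. Since $\dot d_t=F(x_t,u_t)-F(y(t),u_t)+\eta_t$, A1 gives, for almost every $t$,
$$
\frac{d}{dt}\|d_t\|\le-c\|d_t\|+\langle j(d_t),\eta_t\rangle. \tag{11}
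$$
In particular, $H:=\sup_t\|d_t\|_{L^2}\le2.6\,\ell s/c$. This proves (8) for $\lambda<c$, because then $\mathcal A(c/\lambda)\ge1/\sqrt3$.

Let $\lambda\ge c$, and set
$$
\tau=\rho^{-1}(c/\lambda),\qquad R=\frac{\ell s}{\lambda\tau}=\frac{\ell s}{c}\mathcal A\Big(\frac c\lambda\Big).
$$
Lemma 3 and (10) give, for every $k$,
$$
\|J(d_t)-J(d_t^k)\|_{L^2}\le\frac{c}{\lambda\tau}(4H+38R).
$$
By Lemma 5 and (4),
$$
\mathbb E\langle J(d_t),\eta_t\rangle\le2.6\,cR\,(4H+38R).
$$
Multiplying (11) by $2\|d_t\|$, integrating, and taking expectations, we obtain
$$
\mathbb E\|d_t\|^2\le2\int_0^te^{-2c(t-r)}\,\mathbb E\langle J(d_r),\eta_r\rangle\,dr\le10.4\,RH+98.8\,R^2 .
$$
Hence $H^2\le10.4\,RH+98.8\,R^2$, which implies $H\le17R$.

(Proof of item 2) By John's theorem [21], there is a Euclidean norm $|x|=(x^\top Px)^{1/2}$ with $\|x\|\le|x|\le\sqrt n\|x\|$. Apply Lemma 5 in this norm, with $Y=x_t$ and $Z=Px_t$. By (10),
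$$
\mathbb E\|x_t-\mathbb Ex_t\|^2\le n\sum_k\|x_t-x_t^k\|_{L^2}^2\le n\cdot\frac{2\ell s}{\lambda}\cdot\frac{2.6\,\ell s}{c}.\qquad∎
$$

All our lower bounds come from one family of systems. For $\|v\|=1$ and $K\ge0$, define the *rectifier*
$$
f_{K,v}(x)=-cx+K\big(\|x\|v-x\big). \tag{12}
$$
It is $(c+2K)$-Lipschitz and vanishes at the origin. It satisfies A1 for every $K$, since each $j\in\partial\|x-y\|$ gives
$$
\langle j,f_{K,v}(x)-f_{K,v}(y)\rangle=-(c+K)\|x-y\|+K(\|x\|-\|y\|)\langle j,v\rangle\le-c\|x-y\|.
$$

Let $\eta_t$ be continuous, stationary, centered and square integrable. The solution of $\dot x=f_{K,v}(x)+\eta_t$ started from $0$ is $x=qv+g$, where $q$ and $g$ start from $0$ and solve
$$
\dot g=-(c+K)g+\eta_t,\qquad\dot q=-(c+K)q+K\|qv+g\|.
$$
In particular, $q\ge0$. Taking expectations in the steady state, we find
$$
\mathbb Eg=0,\qquad\mathbb EX=(\mathbb Eq)\,v,\qquad c\,\mathbb Eq=K\,\mathbb E\big[\|qv+g\|-q\big]. \tag{13}
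$$

**Theorem 8 (Sharpness in every norm).** Let $\lambda\ge c$. Let $u$ be a scalar stationary OU process (5) or JD process (6), with constant $\theta$. For every norm, there are unit vectors $v,b$ such that
$$
F(x,u)=f_{\lambda,v}(x)+\ell(u-\theta)b
$$
satisfies Assumption 1, its averaged system has equilibrium $x^\star(\theta)=0$, and its steady state satisfies
$$
\|\mathbb EX\|\ge\frac1{12}\,\frac{\ell\,\mathbb E|u_0-\theta|}{c}\,\mathcal A\Big(\frac c\lambda\Big).
$$

*Proof.* See Appendix C. ∎

**Remark 1 (Comparisons).**

(i) For the scalar OU input, $\mathbb E|u_0-\theta|=s/\sqrt{2\pi}$. So, for $\lambda\ge c$, the worst asymptotic error over all systems and inputs in Theorem 7 lies between $1/31$ and $17$ times $(\ell s/c)\mathcal A(c/\lambda)$. It tends to zero as $\lambda\to\infty$ exactly when the norm is differentiable away from the origin. JD inputs give the same order, with constants depending on $\gamma$ and $\theta/a$.

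(ii) The usual averaging argument treats the state as nearly constant during one correlation time, and Assumption 1 does not justify this. Indeed, the analogue of Theorem 7 for fast periodic inputs is false even in $\ell_2$. On $\mathbb C=\mathbb R^2$, the system $\dot x=(-c+i\lambda)x+e^{i\lambda t}$ has the solution $e^{i\lambda t}/c$ for every $\lambda$. Our proof compares two trajectories at the same time, as in (10), and contraction controls this comparison regardless of stiffness.

(iii) The system in Theorem 8 depends on $\lambda/c$, but such families arise naturally. Take the $\ell_1$-norm on $\mathbb R^2$, with $v,b$ the coordinate vectors and $\lambda=\ell=1$. On $x_1\ge0$, the system is
$$
\dot x_1=-cx_1+|x_2|,\qquad\dot x_2=-(1+c)x_2+(u-\theta).
$$
This is a fixed system with fixed noise, to which a small leak $c$ has been added. ◁

## 4 Equilibrium Tracking under Fast Noise

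We return to the problem in [1] of tracking a deterministic curve under a stochastic input. For the OU input, let $\bar x(\theta)$ be the zero of $x\mapsto\mathbb EF(x,\theta+\xi_0)$. If $F$ is affine in $u$, then $\bar x=x^\star$. Otherwise the two can differ, as $F(x,u)=-cx+|u|$ shows.

**Corollary 9 (Tracking with OU and JD inputs).** Let $F$ satisfy Assumption 1, let $x_0$ be square integrable, and let $\sup_t\|\dot\theta(t)\|_{\mathcal U}\le\nu$.

1. For the OU input (5),
$$
\limsup_{t\to\infty}\|x_t-\bar x(\theta(t))\|_{L^2}\le\frac{\ell\nu}{c^2}+34\,\frac{\ell\|\xi_0\|_{L^2}}{c}\,\mathcal A\Big(\frac c\lambda\Big).
$$
2. For the JD input (6) with deterministic $u_0$, and for $F$ affine in $u$,
$$
\limsup_{t\to\infty}\|x_t-x^\star(\theta(t))\|_{L^2}\le\frac{\ell\nu}{c^2}+\frac{\ell\nu}{c\lambda}+34\,\frac{\ell\gamma\|a\|_2}{c}\,\mathcal A\Big(\frac c\lambda\Big).
$$
3. Suppose that $\|x\|^2=x^\top Px$, and add a term $\Sigma(x_t,u_t)\,dB_t^x$ to (1), with $B^x$ independent of $(x_0,u)$. Suppose that $F$ and $\Sigma$ are globally Lipschitz and $\operatorname{trace}(\Sigma^\top P\Sigma)\le\sigma_x^2$. Then items 1 and 2 hold with $\sigma_x/\sqrt{2c}$ added to the right-hand sides.

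*Proof.* For item 1, the field $\mathbb EF(x,\theta+\xi_0)$ satisfies Assumption 1 with input $\theta$. Apply Proposition 2 to it, and add (8).

For item 2, $\bar F(x,t)=F(x,\bar u(t))$, where $\bar u(t)=\mathbb Eu_t$ solves $\dot{\bar u}=-\lambda(\bar u-\theta)$. Thus $\limsup_t\|\bar u(t)-\theta(t)\|_2\le\nu/\lambda$, and Proposition 2 bounds $\limsup_t\|y(t)-x^\star(\theta(t))\|$ by the first two terms. The third term follows from (8), Proposition 6 and $\mathcal A(2\varepsilon)\le2\mathcal A(\varepsilon)$.

For item 3, let $\tilde x_t$ be the solution with the same input and initial state, but with $\Sigma=0$. As in [4], Itô's formula and A1 give
$$
\frac d{dt}\mathbb E\|x_t-\tilde x_t\|^2\le-2c\,\mathbb E\|x_t-\tilde x_t\|^2+\sigma_x^2 .
$$
Hence $\|x_t-\tilde x_t\|_{L^2}\le\sigma_x/\sqrt{2c}$. ∎

## 5 Noise-Induced Equilibrium Shifts

By (9), the fluctuations of the state vanish as $\lambda\to\infty$ in every norm. Any remaining error is therefore a deterministic shift. We now determine which shifts occur.

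Fix a stationary input $\hat u$ of finite amplitude and rate $1$. The input $u_t=\hat u_{\lambda t}$ has the same amplitude and rate $\lambda$. Given $F$, translate the state so that the averaged equilibrium is the origin. Then $\eta:=F(0,\cdot)$ is $\ell$-Lipschitz and $\mathbb E\eta(\hat u_0)=0$.

We fix such a map $\eta$. Let $\mathcal F_\eta$ be the class of all $F$ that satisfy Assumption 1 with constants $c,\ell$ and have $F(0,\cdot)=\eta$. Write $X(F,\lambda)$ for the steady state, and define
$$
w(z):=\mathbb E\max_{j\in\partial\|z\|}\langle j,\eta(\hat u_0)\rangle,\qquad
\mathcal S:=\{z\in\mathbb R^n:\ c\|z\|\le w(z)\}.
$$
For $z\neq0$, the number $w(z)\ge0$ depends only on the direction of $z$. It measures the mean width, in the directions of the noise, of the face of the dual unit ball exposed by $z$.

**Theorem 10 (Exact set of limiting shifts).** In this setting, let $\lambda_i\to\infty$.

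1. For any $F_i\in\mathcal F_\eta$, the sequence $X(F_i,\lambda_i)$ is relatively compact in $L^2$, and every limit point is a deterministic point of $\mathcal S$.
2. For every $z\in\mathcal S$, there are $F_i\in\mathcal F_\eta$ with $X(F_i,\lambda_i)\to z$ in $L^2$.
3. The worst-case error has the exact limit
$$
\lim_{\lambda\to\infty}\ \sup_{F\in\mathcal F_\eta}\|X(F,\lambda)\|_{L^2}=\frac1c\max_{\|v\|=1}w(v).
$$
This limit is zero if and only if, at every nonzero point, the norm is differentiable along the linear span of the support of $\eta(\hat u_0)$.

*Proof.* Write $X_i=X(F_i,\lambda_i)$ and $\eta_0=\eta(\hat u_0)$.

(Proof of item 1) We have $\|X_i\|_{L^2}\le\|\eta_0\|_{L^2}/c$, and $X_i-\mathbb EX_i\to0$ in $L^2$ by (9). So every subsequence has a further subsequence that converges in $L^2$ to a deterministic point $z$.

Apply (11) to the stationary solution, with $y\equiv0$. Integrating over a unit time interval and taking expectations gives $c\,\mathbb E\|X_i\|\le\mathbb EN(X_i;\eta_0)$. For every $r>0$,
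$$
N(X_i;\eta_0)\le\frac{\|X_i+r\eta_0\|-\|X_i\|}{r}\le\frac{\|z+r\eta_0\|-\|z\|}{r}+\frac2r\|X_i-z\|.
$$
Take expectations and let $i\to\infty$ along the subsequence. Then let $r\downarrow0$, using domination by $\|\eta_0\|$. This yields $c\|z\|\le w(z)$.

(Proof of item 2) For $z=0$, take $F_i(x,u)=-cx+\eta(u)$, so that $\mathbb EX_i=0$. For $z\ne0$, put $v=z/\|z\|$ and $c'=w(v)/\|z\|\ge c$. Choose $K_i$ with $K_i/\lambda_i\to\infty$, and let
$$
F_i(x,u)=-c'x+K_i(\|x\|v-x)+\eta(u).
$$
This is a rectifier with rate $c'$, so $F_i\in\mathcal F_\eta$. Write $X_i=q_iv+g_i$ as in (13). Every $j\in\partial\|v\|$ satisfies $\|q_iv+g_i\|\ge q_i+\langle j,g_i\rangle$. Hence (13) gives
$$
c'\,\mathbb Eq_i\ge\mathbb EN(v;K_ig_i).
$$
Since $\hat u$ is stationary and $L^2$-continuous, and $K_i/\lambda_i\to\infty$,
$$
K_ig_i=K_i\int_0^\infty e^{-(c'+K_i)r}\,\eta(\hat u_{-\lambda_ir})\,dr\longrightarrow\eta_0\quad\text{in }L^2 .
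$$
The function $N(v;\cdot)$ is $1$-Lipschitz, so $\liminf_i\mathbb Eq_i\ge w(v)/c'=\|z\|$. Every limit point of $X_i$ therefore has the form $\kappa v$ with $\kappa\ge\|z\|$. Item 1, applied with $c'$ in place of $c$, gives $c'\kappa\le w(v)$. Thus $\kappa=\|z\|$, and $X_i\to z$.

(Proof of item 3) The function $w$ is an infimum of continuous functions, so it attains its maximum on the unit sphere. Items 1 and 2 hold for every sequence $\lambda_i\to\infty$, which proves the formula.

For each $j\in\partial\|v\|$, we have $w(v)=\mathbb E[N(v;\eta_0)-\langle j,\eta_0\rangle]$, and the integrand is nonnegative. So $w(v)=0$ exactly when all elements of $\partial\|v\|$ agree on the support of $\eta_0$. This is the stated differentiability. ∎

**Remark 2 (Polyhedral norms).** In the $\ell_1$-norm,
$$
\mathcal S=\Big\{z:\ c\|z\|_1\le\sum_{i:\,z_i=0}\mathbb E|\eta_i(\hat u_0)|\Big\}.
$$
A coordinate can thus pass its rectified noise to the others only while it is itself held at zero. If one coordinate is noise-free, the limit in item 3 is $\mathbb E\|\eta(\hat u_0)\|_1/c$, the full input-to-state bound on $\mathbb E\|X\|_1$.

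In the $\ell_\infty$-norm, suppose that $\eta(\hat u_0)$ has independent standard Gaussian components. The limit is then $c^{-1}\mathbb E\max_i\eta_i(\hat u_0)$, which is asymptotic to $c^{-1}\sqrt{2\log n}$ as $n\to\infty$. ◁

## 6 Systems of Bounded Stiffness

The extremal systems above have Lipschitz constants of order at least $\lambda$. We now quantify the benefit of a smaller Lipschitz constant, for additive OU noise.

**Theorem 11 (Attenuation with a prescribed Lipschitz constant).** Let $c\le L\le\lambda$. Let $F(x,u)=f(x)+u$, where $f$ satisfies A1 and is $L$-Lipschitz in $\|\cdot\|$. Let $u$ be the OU input (5) in $\mathbb R^n$, with arbitrary covariance and $\|\xi_0\|_{L^2}=s_0>0$ in the state norm. Put
$$
R=\frac{s_0}{c}\sqrt{\frac L\lambda}\ \mathcal A\Big(\frac cL\Big).
$$

1. For any square integrable $x_0$, any solution of $\dot y=f(y)+\theta(t)$, and every $t\ge0$,
$$
\|x_t-y(t)\|_{L^2}\le e^{-ct}\|x_0-y(0)\|_{L^2}+12R.
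$$
2. For every norm, there are such an $f$, with $f(0)=0$, and such an input, with $\theta=0$ and covariance of rank one, for which $\|X\|_{L^2}\ge R/18$.

*Proof.* See Appendix D. ∎

**Remark 3 (Comparisons).**

(i) For $L>\lambda$, Theorem 7 gives the upper bound, and item 2 with $L=\lambda$ gives the lower bound. So, for all $L,\lambda\ge c$, the worst asymptotic error under additive OU noise is, up to universal constants,
$$
\frac{s_0}{c}\sqrt{\frac\Lambda\lambda}\ \mathcal A\Big(\frac c\Lambda\Big),\qquad\Lambda=\min\{L,\lambda\}.
$$

(ii) In $\ell_p$ with $1\le p\le2$, the worst mean-square error is of order
$$
\frac{s_0^2}{c\lambda}\Big(\frac\Lambda c\Big)^{2/p-1},
$$
and $\ell_\infty$ behaves like $\ell_1$. With $c/L$ in the role of $1-\beta$, the $\ell_2$ and $\ell_\infty$ cases correspond to the two powers of $(1-\beta)^{-1}$ in [11]. That paper works in discrete time and only requires the mean operator to contract. In our setting, Theorem 11 gives the corresponding factor for every norm, with a matching lower bound. ◁

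## 7 Conclusion

We have determined, up to universal constants, how much attenuation of fast input noise follows from contraction and a Lipschitz condition in the input. The answer is given by the modulus of smoothness of the norm. It ranges from the linear-filter factor $\sqrt{c/\lambda}$ in $\ell_2$ to no attenuation in $\ell_1$ and $\ell_\infty$. For stationary inputs, the error that survives as $\lambda\to\infty$ is a deterministic shift, and its possible values form exactly the set $\mathcal S$. The refinement for a prescribed Lipschitz constant has been proved only for additive OU noise, and we have not optimized the numerical constants.

## Appendix A Proof of Lemma 3

Let $p\ne0$ and $\|p'-p\|\le\tau\|p\|/2$. For any $b$ with $\|b\|=\tau\|p\|/2$, put $h=p'-p+b$, so that $\|h\|\le\tau\|p\|$. The subgradient inequalities at $p'$ and at $p$ give
$$
\begin{aligned}
\langle j(p')-j(p),b\rangle&\le\|p'+b\|-\|p'\|-\langle j(p),b\rangle\\
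&\le\|p+h\|-\|p\|-\langle j(p),h\rangle\\
&\le\|p+h\|+\|p-h\|-2\|p\|\le2\|p\|\rho(\tau).
\end{aligned}
$$
Therefore $\|j(p')-j(p)\|_*\le4\rho(\tau)/\tau$.

Suppose that $\|x-x'\|<\|x\|/2$. Every point of the segment $[x,x']$ has norm at least $\|x\|/2$. Divide the segment into at most $1+4\|x-x'\|/(\tau\|x\|)$ pieces of length at most $\tau\|x\|/4$. The preceding estimate applies to each piece, so
$$
\begin{aligned}
\|J(x)-J(x')\|_*&\le\|x\|\,\|j(x)-j(x')\|_*+\|x-x'\|\\
&\le\frac{4\rho(\tau)}{\tau}\|x\|+\Big(\frac{16\rho(\tau)}{\tau^2}+1\Big)\|x-x'\|.
\end{aligned}
$$
If instead $\|x-x'\|\ge\|x\|/2$, then $\|J(x)-J(x')\|_*\le\|x\|+\|x'\|\le5\|x-x'\|$. In both cases, the claim follows from $1\le3\rho(\tau)/\tau^2$, which is (3). ∎

## Appendix B Proof of Proposition 6

Take $\omega_0=u_0$, and let $\omega_k$ consist of the Brownian increments on $[2(k-1)/\lambda,2k/\lambda]$. Squared $\ell_2$-distances add over components, so we may assume $m=1$.

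By Itô's formula and $u(a-u)\le a^2/4$,
$$
\frac d{dt}\operatorname{Var}u_t\le-2\lambda\operatorname{Var}u_t+\frac{\lambda\gamma^2a^2}{4}.
$$
Under either initial condition, $\operatorname{Var}u_t\le\gamma^2a^2/8$ for all $t$. Put $\Delta_t=u_t-u_t^k$. Since $u_t$ and $u_t^k$ have the same law, $\mathbb E\Delta_t^2\le4\operatorname{Var}u_t\le\gamma^2a^2$.

After time $r=2k/\lambda$, both processes are driven by the same Brownian increments. By pathwise uniqueness they coincide once they meet, so $\Delta_t$ does not change sign. The drift is affine, and hence
$$
\mathbb E|\Delta_t|=\mathbb E[\operatorname{sign}(\Delta_r)\Delta_t]\le a\,e^{-\lambda(t-r)},\qquad t\ge r.
$$
For $u,u'\in[0,a]$,
$$
\big(\sqrt{u(a-u)}-\sqrt{u'(a-u')}\big)^2\le|u(a-u)-u'(a-u')|\le a|u-u'|.
$$
Itô's formula now gives, for $t\ge r$,
$$
\frac d{dt}\mathbb E\Delta_t^2\le-2\lambda\,\mathbb E\Delta_t^2+\lambda\gamma^2a^2e^{-\lambda(t-r)}.
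$$
The function $\gamma^2a^2e^{-\lambda(t-r)}$ solves the corresponding equation and dominates $\mathbb E\Delta_t^2$ at $t=r$. By comparison, $\|\Delta_t\|_{L^2}\le\gamma a\,e^{-(\lambda t/2-k)}$ for $t\ge r$. ∎

## Appendix C Proof of Theorem 8

We first derive a bound for arbitrary $K\ge0$ and $\tau>0$. Choose unit vectors $v,b$ that attain the maximum defining $\rho(\tau)$. For $q\ge0$ and $\zeta\in\mathbb R$, put
$$
D(q,\zeta)=\|qv+\zeta b\|-q-\zeta\langle j(v),b\rangle .
$$
This function is nonnegative, convex and positively homogeneous, and $D(q,0)=0$. Since $D(1,\tau)+D(1,-\tau)=2\rho(\tau)$, we may assume $D(1,\tau)\ge\rho(\tau)$, replacing $b$ by $-b$ if necessary.

If $\zeta\ge\tau q>0$, convexity gives
$$
D(q,\zeta)\ge\frac{\zeta}{\tau q}D(q,\tau q)\ge\frac{\rho(\tau)}{\tau}\zeta .
$$
Using continuity at $q=0$ and nonnegativity when $\zeta<\tau q$, we obtain
$$
D(q,\zeta)\ge\frac{\rho(\tau)}{\tau}\big(\max\{\zeta,0\}-\tau q\big)\qquad\text{for all }q\ge0,\ \zeta\in\mathbb R. \tag{14}
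$$

Drive the rectifier $f_{K,v}$ by $\eta_t=\ell\xi_tb$, where $\xi_t=u_t-\theta$. In the steady state, $g=\zeta b$ with
$$
\zeta=\ell\int_0^\infty e^{-(c+K)r}\xi_{-r}\,dr .
$$
Since $\mathbb E\zeta=0$, (13) and (14) give
$$
c\,\mathbb Eq=K\,\mathbb ED(q,\zeta)\ge\frac{K\rho(\tau)}{\tau}\Big(\frac{\mathbb E|\zeta|}{2}-\tau\,\mathbb Eq\Big).
$$
Consequently,
$$
\|\mathbb EX\|=\mathbb Eq\ge\frac{K\rho(\tau)}{c+K\rho(\tau)}\cdot\frac{\mathbb E|\zeta|}{2\tau}. \tag{15}
$$

The scalar stationary OU and JD processes are reversible and have affine drift. Hence $\mathbb E[\xi_{-r}\mid\xi_0]=e^{-\lambda r}\xi_0$, and
$$
\mathbb E|\zeta|\ge\mathbb E[\zeta\operatorname{sign}\xi_0]=\frac{\ell\,\mathbb E|\xi_0|}{c+K+\lambda}.
$$
Take $K=\lambda$ and $\tau=\rho^{-1}(c/\lambda)$. The first factor in (15) equals $1/2$, and $c+K+\lambda\le3\lambda$. Thus $\|\mathbb EX\|\ge\ell\,\mathbb E|\xi_0|/(12\lambda\tau)$, which is the claim. ∎

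## Appendix D Proof of Theorem 11

Put $\tau=\rho^{-1}(c/L)$ and $\delta=(\lambda L)^{-1/2}$, so that $R=\delta s_0/\tau$.

(Proof of item 1) By (2), we may assume $x_0=y(0)$. We may also assume that $f$ is smooth and that the covariance $Q$ of $\xi_0$ is positive definite. Indeed, mollification preserves A1 and the Lipschitz constant, and it approximates $f$ uniformly. We can also add to $\xi$ a small independent nondegenerate OU process of the same rate. By (2), the solutions converge in $L^2$ as these perturbations vanish.

Let $Z$ be an independent copy of $\xi_0$, and define
$$
V(x)=\tfrac12\mathbb E\|x+\delta Z\|^2,\qquad G(x)=\mathbb E\big[\|J(x+\delta Z)-J(x)\|_*\,\|Z\|\big].
$$
The function $V$ is smooth, with derivatives of polynomial growth. It satisfies $2V(x)\ge\|x\|^2$ and $\nabla V(x)=\mathbb EJ(x+\delta Z)$. Lemma 3 gives
$$
\delta L\,G(x)\le cR\,(4\|x\|+19R). \tag{16}
$$
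Let $M$ be any matrix, with induced norm $\|M\|$. Differentiating the Gaussian density gives the identity below, and $\mathbb EZ=0$ gives the inequality:
$$
\delta\operatorname{trace}\big(\nabla^2V(x)MQ\big)=\mathbb E\langle J(x+\delta Z),MZ\rangle,\qquad
\big|\mathbb E\langle J(x+\delta Z),MZ\rangle\big|\le\|M\|\,G(x). \tag{17}
$$

The error $d_t=x_t-y(t)$ solves $\dot d_t=M_td_t+\xi_t$, where $M_t=\int_0^1Df(y(t)+rd_t)\,dr$. We have $\|M_t\|\le L$, and A1 implies $\langle J(p),M_tp\rangle\le-c\|p\|^2$ for all $p$. For any fixed matrix $M$ with these two properties, (17) yields
$$
\begin{aligned}
\langle\nabla V(x),Mx\rangle&=\mathbb E\langle J(x+\delta Z),M(x+\delta Z)\rangle-\delta\,\mathbb E\langle J(x+\delta Z),MZ\rangle\\
&\le-2cV(x)+\delta L\,G(x).
\end{aligned} \tag{18}
$$

For the noise term, fix $t$ and write $\xi_r=e^{-\lambda(t-r)}\xi_t+\chi_r$ for $0\le r\le t$. The process $\chi$ is jointly Gaussian with $\xi_t$ and uncorrelated with it, so the two are independent. Given $\chi$, we have $d_t=\Psi(\xi_t)$, where $\Psi$ is $1/\lambda$-Lipschitz by (2). Gaussian integration by parts in $\xi_t$, followed by (17), gives
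$$
\mathbb E\langle\nabla V(d_t),\xi_t\rangle=\mathbb E\operatorname{trace}\big(\nabla^2V(d_t)\,D\Psi(\xi_t)\,Q\big)\le\frac{\mathbb EG(d_t)}{\delta\lambda}=\delta L\,\mathbb EG(d_t). \tag{19}
$$

Let $W(t)=2\,\mathbb EV(d_t)$, so that $W(t)\ge\mathbb E\|d_t\|^2$. Combining (16), (18) and (19),
$$
\dot W\le-2c\big(W-8R\sqrt W-38R^2\big).
$$
The right-hand side is negative when $\sqrt W\ge12R$. Moreover, $W(0)=\delta^2s_0^2=\tau^2R^2\le3R^2$ by (3). Hence $W(t)\le144R^2$ for all $t$.

(Proof of item 2) Use the construction of Appendix C with $\ell=1$ and a scalar OU process of variance $s_0^2$. The rectifier is $L$-Lipschitz whenever $K\le(L-c)/2$. In that case, $\zeta$ is a centered Gaussian variable with
$$
\mathbb E\zeta^2=\frac{s_0^2}{(c+K)(c+K+\lambda)}\ge\frac{\delta^2s_0^2}{2},\qquad\mathbb E|\zeta|\ge\frac{\delta s_0}{\sqrt\pi}.
$$
If $L\ge2c$, take $K=(L-c)/2$. Then $K\rho(\tau)\ge c/4$, and (15) gives $\|\mathbb EX\|\ge R/(10\sqrt\pi)\ge R/18$.

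If $L<2c$, take $K=0$, so that $X=\zeta b$. Since $\tau\ge\rho(\tau)>1/2$, we get $\|X\|_{L^2}\ge\tau R/\sqrt2\ge R/18$. ∎

## References

[1] Y. Kawano, S. Betteti, A. Davydov, and F. Bullo. Incremental input-to-state stability and equilibrium tracking for stochastic contracting dynamics. arXiv:2602.18382, 2026.

[2] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo. Time-varying convex optimization: A contraction and equilibrium tracking approach. *IEEE Transactions on Automatic Control*, 70(11):7446–7460, 2025.

[3] F. Bullo. *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, edition 1.3, 2026.

[4] Q.-C. Pham, N. Tabareau, and J.-J. E. Slotine. A contraction theory approach to stochastic incremental stability. *IEEE Transactions on Automatic Control*, 54(4):816–820, 2009.

[5] Z. Liu, L. Ma, H. Yu, and Y. Chen. Concentration of stochastic system trajectories with time-varying contraction conditions. arXiv:2604.01403, 2026.

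[6] S. Koo, J. G. Lee, and H. Shim. Continuous-time stochastic contraction induced by common white noise. arXiv:2611.20256, 2026.

[7] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[8] B. Pepin. Towards a quantitative averaging principle for stochastic differential equations. arXiv:1709.05240, 2017.

[9] L. Xie and X. Zhang. Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692, 2026.

[10] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3):2257–2290, 2019.

[11] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567, 2021.

[12] Y. Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

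[13] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

[14] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Proceedings of the 1993 Connectionist Models Summer School*, 1993.

[15] D. Bothe. Multivalued perturbations of $m$-accretive differential inclusions. *Israel Journal of Mathematics*, 108:109–138, 1998.

[16] J. Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Mathematical Journal*, 10:241–252, 1963.

[17] Z.-B. Xu and G. F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *Journal of Mathematical Analysis and Applications*, 157:189–210, 1991.

[18] W. B. Wu. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40):14150–14154, 2005.

[19] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

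[20] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

[21] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.
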